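# Convergence and Divergence of the Shrinking Subgradient Extragradient Method with a Finite Inner Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection form of the subgradient extragradient method for monotone Lipschitz variational inequalities in Hilbert space. Its $k$-th projection is replaced by $m_k$ cyclic sweeps of Hildreth's (Dykstra's) method, restarted from the initial point. We prove that $m_k\ge\exp(ck/\log^pk)$ guarantees strong convergence to the nearest solution if $p<1/2$, and does not guarantee even weak convergence if $p=6$. The counterexample is an unconstrained strongly monotone problem in $\ell^2$ with a suitably chosen, irregular sequence $m_k$. For an inner loop of Halpern type, $m_k\to\infty$ suffices.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$ and let $f:\mathcal H\to\mathcal H$. The *Variational Inequality Problem* (VIP) asks for

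$$x^*\in C\quad\text{with}\quad\langle f(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in C.\tag{1.1}$$

Korpelevich's method [16] projects onto $C$ twice per iteration. The subgradient extragradient method of Censor, Gibali and Reich [6] needs one such projection and converges weakly. In [7] these authors obtained strong convergence by combining it with the shrinking projection method [20]: every iteration produces a half-space, and the next iterate is the projection of $x^0$ onto the intersection of all half-spaces found so far.

As noted in [7, Section 5], this projection has in practice to be approximated by an inner loop. The reader is referred there to [5], which compares Dykstra's algorithm with the Halpern–Lions–Wittmann–Bauschke algorithm. *How long must the inner loop be?*

For half-spaces, Dykstra's algorithm is the method of Hildreth [9]. A single sweep gives back an underrelaxed subgradient extragradient method, and infinitely many give the shrinking projection method. One might therefore expect slow growth of the number $m_k$ of sweeps to suffice. Instead, the required growth is almost exponential. Consider the condition

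$$\liminf_{k\to\infty}\frac{(\log k)^p\log m_k}{k}>0.\tag{A$_p$}$$

For monotone, Lipschitz and solvable problems, with the usual step size, $(\mathrm A_p)$ implies strong convergence whenever $p<1/2$ (Theorem 4.1). On the other hand, there is a run in $\ell^2$ that satisfies $(\mathrm A_6)$ and does not converge weakly (Theorem 6.1). Its mapping $f$ is an arbitrarily small Lipschitz perturbation of a multiple of the identity, and $m_k\equiv1$ would give linear convergence. Thus the lower bound $m_k\ge\exp(k^\theta)$ is sufficient if and only if $\theta\ge1$. Halpern's inner loop needs only $m_k\to\infty$ (Theorem 4.3).

Earlier results do not decide the question. Kimura [14] allows nonsummable errors in the shrinking projection method, but requires feasible approximations of a prescribed accuracy. Hundal and Deutsch [11] treat infinitely many sets within one run of Dykstra's algorithm, and Pinto [18] gives metastability bounds for finitely many sets. The linear rate for polyhedra [8] depends on their geometry. The $O(1/m)$ bound for cyclic coordinate descent [2] depends on the size of a level set, which is not controlled here. A polynomial gap between cyclic and random orders is proved in [19], and computer-aided worst-case bounds are given in [13].

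We borrow two devices. Turning a vector by many nearly lossless projections is familiar from Hundal's example [10]. The low-dimensional representation of a linear order in Lemma 5.1 follows ideas from learning theory; see [3].

Section 2 collects the tools. The algorithm is presented in Section 3 and its convergence is analyzed in Section 4. Section 5 constructs a model on which Hildreth's method stalls, and Section 6 turns this model into a VIP.

## 2 Preliminaries

A *row* is an inequality $\langle a_i,z\rangle\le b_i$ with *normal* $a_i\neq0$ and *offset* $b_i$. Hildreth's method starts from $x=x^0$ and multipliers $\lambda_i=0$. A *step* on row $i$ is

$$\Delta_i=\max\Big\{-\lambda_i,\ \frac{\langle a_i,x\rangle-b_i}{\|a_i\|^2}\Big\},\qquad\lambda_i\leftarrow\lambda_i+\Delta_i,\qquad x\leftarrow x-\Delta_ia_i.\tag{2.1}$$

Rescaling a row does not affect $x$. A *sweep* performs one step on each row, in order. For a finite consistent system the sweeps converge strongly to the projection of $x^0$ [4, 9]. Immediately after a step,

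$$\sigma_i:=b_i-\langle a_i,x\rangle\ge0,\qquad\sigma_i\lambda_i=0.\tag{2.2}$$

Always $x=x^0-\sum\lambda_ia_i$. By (2.2), each step lowers

$$\Phi(\lambda):=\tfrac12\Big\|x^0-\sum\lambda_ia_i\Big\|^2+\sum\lambda_ib_i\tag{2.3}$$

by at least $\frac12\|a_i\|^2\Delta_i^2$. In particular, $\|x\|\le\|x^0\|$ throughout if all $b_i\ge0$.

Consecutive rows with unit normals $a$ and $-a$ are called a *pair*. If their offsets have absolute value at most $\varepsilon$, then by (2.2) the two steps move $x$ parallel to $a$ and end with $|\langle a,x\rangle|\le\varepsilon$. Hence a pair acts as the projection onto $a^\perp$, up to an error $\varepsilon$, whatever its multipliers are.

**Lemma 2.1** *Suppose that the projection of $x^0$ onto the intersection of a sequence of rows is $0$. For every $\varepsilon>0$ there is a finitely supported $\lambda^*\ge0$ with $\Phi(\lambda^*)\le\varepsilon$.*

**Proof.** The projections $w_j$ of $x^0$ onto the first $j$ rows converge strongly to $0$, since the sets decrease. At the Lagrange multipliers of $w_j$ we have $\Phi=\frac12\|w_j\|^2+\langle x^0-w_j,w_j\rangle\to0$. ■

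We use three more known facts.

* **Kirszbraun [15].** A Lipschitz mapping from a subset of $\mathcal H$ into $\mathcal H$ extends to $\mathcal H$ with the same constant.
* **Johnson–Lindenstrauss [12].** Given $S\ge2$ Euclidean vectors and $\delta\in(0,1)$, there is a linear map $F$ into a space of dimension $O(\delta^{-2}\log S)$ with $|\langle Fa,Fb\rangle-\langle a,b\rangle|\le\delta(\|a\|^2+\|b\|^2)$ for all $a,b$ among them.
* **Lieder [17].** If $U$ is nonexpansive, $Uu=u$, and
$$w^0=x^0,\qquad w^{m+1}=\tfrac1{m+2}x^0+\tfrac{m+1}{m+2}Uw^m,\tag{2.4}$$
then $\|w^m-Uw^m\|\le2\|x^0-u\|/(m+1)$.

## 3 The shrinking subgradient extragradient algorithm with an inner loop

The assumptions are those of [7].

**Condition 3.1** *The solution set $SOL(C,f)$ of (1.1) is nonempty, and $f$ is monotone on $C$ and $L$-Lipschitz on $\mathcal H$.*

**Condition 3.2** *We have $\tau\in(0,1/L)$ and $0\le\alpha_k\le\alpha<1$.*

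**Algorithm 3.3**

***Step 0:*** *Choose $x^0\in\mathcal H$ and positive integers $m_k$, and set $k=0$.*

***Step 1:*** *Compute*

$$\begin{cases}y^k=P_C(x^k-\tau f(x^k)),\\ T_k=\{w\mid\langle x^k-\tau f(x^k)-y^k,w-y^k\rangle\le0\},\\ z^k=\alpha_kx^k+(1-\alpha_k)P_{T_k}(x^k-\tau f(y^k)),\\ H_k=\{z\mid\|z^k-z\|\le\|x^k-z\|\}.\end{cases}\tag{3.1}$$

***Step 2:*** *Starting from $x^0$ and zero multipliers, perform $m_k$ sweeps on $H_0,\dots,H_k$, in this order, skipping any $H_i=\mathcal H$. Call the result $x^{k+1}$, increase $k$ by one and go to **Step 1**.*

### 3.1 Connection with the known methods

A first sweep consists of ordinary projections. So $m_k\equiv1$ gives

$$x^{k+1}=P_{H_k}\cdots P_{H_0}x^0=P_{H_k}x^k=\tfrac12(x^k+z^k),\tag{3.2}$$

an underrelaxed subgradient extragradient step. The choice $m_k\equiv\infty$ gives [7, Algorithm 5.2], except that the shrinking sets start from $\mathcal H$ instead of $C$. This avoids further projections onto $C$, and makes no difference in our counterexample, where $C=\mathcal H$.

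By [7, (4.14)], whose proof applies to an arbitrary point $x^k$, every $u\in SOL(C,f)$ satisfies

$$\|z^k-u\|^2\le\|x^k-u\|^2-(1-\alpha)(1-\tau^2L^2)\|x^k-y^k\|^2.\tag{3.3}$$

In particular, $SOL(C,f)\subset C_\infty:=\bigcap_kH_k$.

## 4 Convergence of the algorithm

**Theorem 4.1** *Assume Conditions 3.1 and 3.2, and $(\mathrm A_p)$ for some $p<1/2$. Then the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 3.3 converge strongly to $P_{SOL(C,f)}(x^0)$.*

The proof rests on an estimate that is independent of the angles between the rows. We write $\lambda^m$ for the multipliers after $m$ sweeps.

**Lemma 4.2** *Let $\varepsilon,d,R,c>0$ and $0<p<1/2$. The following holds for all sufficiently large $N$. Suppose that a system has at most $N$ rows, with unit normals and nonnegative offsets, that $\|x^0\|\le d$, and that $\Phi(\lambda^*)\le\varepsilon$ for some $\lambda^*\ge0$ with $\|\lambda^*\|\le R$. Then $\Phi(\lambda^M)\le2\varepsilon$ whenever $\log M\ge cN/\log^pN$.*

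**Proof.** Suppose that $\Phi(\lambda^M)>2\varepsilon$. Put $\Delta^m=\lambda^m-\lambda^{m-1}$ and $\rho_m=\|\lambda^m-\lambda^*\|$. Then $\sum\|\Delta^m\|^2\le d^2$.

Let $U$ be the strictly upper triangular part of the Gram matrix of the normals. Its Hilbert–Schmidt norm is at most $N$. The slacks (2.2) of sweep $m$ satisfy $\nabla\Phi(\lambda^m)=U\Delta^m+\sigma$. By convexity,

$$\Phi(\lambda)\ge\Phi(\lambda^m)+\langle U\Delta^m,\lambda-\lambda^m\rangle\quad\text{for all }\lambda\ge0.\tag{4.1}$$

Thus $\varepsilon\le\langle U\Delta^m,\lambda^m-\lambda^*\rangle\le N\|\Delta^m\|\rho_m$ for $1\le m\le M$, and so $\max_{m\le M}\rho_m\ge\varepsilon\sqrt M/(Nd)$.

Put $B=R+2d$ and $S=\lceil cN/(4\log^pN)\rceil$. For large $N$, the sequence $\rho_m$ crosses each interval $(4^sB,\,2\cdot4^sB]$, $1\le s\le S$, by time $M$. Consider the sweeps of the first complete upward crossing that end inside this interval. For them $\sum\|\Delta^m\|\ge4^sB/2$. If $D_s$ is their sum of $\|\Delta^m\|^2$, one of them, say $m(s)$, therefore satisfies $\rho_{m(s)}\|\Delta^{m(s)}\|\le4D_s$. Since $\sum D_s\le d^2$, at least $S/2$ indices $s$ have

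$$\rho_{m(s)}\|\Delta^{m(s)}\|\le8d^2/S.\tag{4.2}$$

Let $w_s=(\lambda^{m(s)}-\lambda^*)/\rho_{m(s)}$, and let $s<l$ be two such indices. Then $m(s)<m(l)$ and $\rho_{m(l)}\ge2\rho_{m(s)}$. As $\Phi$ decreases, (4.1) gives

$$\langle U\Delta^{m(s)},\lambda^{m(l)}-\lambda^*\rangle\le\langle U\Delta^{m(s)},\lambda^{m(s)}-\lambda^*\rangle .$$

Hence $\langle U\Delta^{m(s)},w_s-w_l\rangle\ge\varepsilon/(2\rho_{m(s)})$. By (4.2),

$$\|N^{-1}U^{\mathsf T}(w_s-w_l)\|\ge\delta:=\varepsilon S/(16d^2N).$$

The matrix $N^{-1}U^{\mathsf T}$ has norm at most $1$ and at most $16/\delta^2$ singular values above $\delta/4$. The projections of the unit vectors $w_s$ onto the corresponding singular subspace are thus $\delta/2$-separated. Comparing volumes yields $S/2\le(5/\delta)^{16/\delta^2}$. This says that $\log N=O(\log^{2p}N\cdot\log\log N)$, which is false for large $N$. ■

**Proof of Theorem 4.1.** We may assume that $p>0$, and we translate so that $P_{C_\infty}(x^0)=0$. All offsets are then nonnegative. Given $\varepsilon>0$, Lemmas 2.1 and 4.2 show that $\frac12\|x^{k+1}\|^2\le2\varepsilon$ for large $k$. So $x^k\to0$.

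Since $0\in H_k$, also $z^k\to0$, and (3.3) gives $x^k-y^k\to0$. Passing to the limit in the definition of $y^k$ shows that $0\in SOL(C,f)$. Being nearest to $x^0$ in the larger set $C_\infty$, this point is the nearest solution. ■

**Theorem 4.3** *Assume Conditions 3.1 and 3.2. Replace Step 2 by $x^{k+1}=w^{m_k}$, where $w^m$ is given by (2.4) with $U=P_{H_k}\cdots P_{H_0}$. If $m_k\to\infty$, then the conclusion of Theorem 4.1 holds.*

**Proof.** We adapt the usual argument for Halpern's method [1, 21]. Translate as before and put $d=\|x^0\|$, so that $\|w^m\|\le d$. The squared displacements of the projections in $Uw^m$ sum to at most $\|w^m\|^2-\|Uw^m\|^2\le4d^2/(m+1)$. Therefore

$$\operatorname{dist}(w^m,H_j)\le2d\sqrt{(j+1)/(m+1)}\qquad(j\le k).$$

Take $\lambda^*$ from Lemma 2.1 and write $x^0=x^*+\sum\lambda_i^*a_i$. For large $k$ we obtain

$$\langle x^0,w^m\rangle\le d\sqrt{2\varepsilon}+\varepsilon+K/\sqrt{m+1},$$

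with $K$ independent of $k$ and $m$. By (2.4),

$$(m+2)\|w^{m+1}\|^2\le(m+1)\|w^m\|^2+2\langle x^0,w^{m+1}\rangle .$$

Summation gives $\limsup\|x^k\|^2\le2d\sqrt{2\varepsilon}+2\varepsilon$. Hence $x^k\to0$, and we conclude as before. ■

## 5 A model on which Hildreth's method stalls

The model contains rows called *gates*, numbered by $l$. A multiplier of size $4^l$ is handed from gate $l$ to gate $l+1$, growing fourfold on the way. Each transfer takes at least $16^l$ sweeps, while $\|x\|$ hardly decreases.

In this section $c$ and $C$ denote positive absolute constants, and complex spaces carry their real inner product. Fix a large integer $t_1$ and put

$$t_n=20^{n-1}t_1,\qquad N_n=\lceil t_n\log^3t_n\rceil,\qquad\beta_l=4^{-l}.$$

**Lemma 5.1** *There are vectors $\hat u_l\in\mathbb C^{\ell_n}$, $t_n\le l<t_{n+1}$, with $\ell_n\le C\log^3t_n$, such that $1\le\|\hat u_l\|^2\le C\log t_n$ and $0.9\le\langle\hat u_l,i\hat u_j\rangle\le1.1$ for $j<l$.*

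**Proof.** Identify the indices with leaves of a complete binary tree of depth $K\le C\log t_n$. Let $a_l$ and $b_l$ be the indicator vectors of the nodes at which the path to $l$ turns left and right, respectively. Then $\|a_l\|^2+\|b_l\|^2=K$, and $\langle b_l,a_j\rangle-\langle a_l,b_j\rangle=1$ for $j<l$. Take a Johnson–Lindenstrauss map $F$ with $\delta=1/(20K)$ and set $\hat u_l=Fa_l+iFb_l$. ■

**Lemma 5.2** *Let $N$ be large and $0<\omega\le1$. There are $2\ell(N+1)$ real hyperplanes through $0$ in $\mathbb C^{2\ell}$ whose successive projections compose to $\zeta P_V$, where $V\cong\mathbb C^\ell$ and*

$$|\zeta|^2\le1-c\omega/N^2,\qquad|1-\zeta|\le C\omega/N,\qquad\frac{\omega\zeta}{1-\zeta}=iN+O(1).\tag{5.1}$$

**Proof.** Put $\varrho=\omega/(2\pi N)$, $\theta=2\pi/N$ and

$$V_j=\{(\sqrt{1-\varrho}\,v,\ \sqrt\varrho\,e^{-ij\theta}v)\mid v\in\mathbb C^\ell\}.$$

Each $P_{V_j}$ is a product of $2\ell$ hyperplane projections. With $V=V_0=V_N$ we have $P_{V_N}\cdots P_{V_0}=\zeta P_V$, where $\zeta=(1-\varrho+\varrho e^{i\theta})^N$. Now (5.1) follows from $\log\zeta=2\pi\varrho i+O(\varrho/N)$ and $|1-\varrho+\varrho e^{i\theta}|^2=1-2\varrho(1-\varrho)(1-\cos\theta)$. ■

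We use mutually orthogonal copies of $V$, called *cells*, of two kinds.

* *Block $n$* $(n\ge1)$ has $\ell=\ell_n$, $N=N_n$ and $\omega=1$. Its gates are $t_n\le l<t_{n+1}$, and gate $l$ has component $\hat u_l$ in it.
* *Link $n$* $(n\ge2)$ has $\ell=1$, $N=N_n$ and $\omega=\beta_{t_n}^{1.1}$. Its gates are $t_n-1$ and $t_n$, with components $\sqrt\omega$ and $i\sqrt\omega$.

The links respond slowly, which will keep disturbances from running ahead of the transfer.

Let $q,q_1,q_2,\dots$ be orthonormal and orthogonal to the cells. The normal $a_l$ of gate $l$ is the sum of its components in the cells and of $\beta_lq$. Gate $2t_n$ has the additional term $\beta_{2t_n}q_n$.

Fix $n^*\ge1$, and retain the gates $t_1\le l\le2t_{n^*}$ and their cells. Let $E=\operatorname{span}\{q,q_{n^*}\}$. The linear map $Z$ is multiplication by $\zeta$ on each cell, the identity on $E$, and zero on $q_n$ for $n<n^*$. For these $n$ we count $\mathbb Rq_n$ as part of block $n$. Write $a_l=u_l+\pi_l$, with $\pi_l\in E$ and $u_l\perp E$.

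The model starts from $x=-q$, with multipliers $\mu_{t_1}=1/\beta_{t_1}$ and $\mu_l=0$ otherwise. A *model sweep* replaces $x$ by $Zx+w$ and then performs the steps (2.1) on the gates, in increasing order, with offsets $o_l$.

The errors $w\perp E$ and $o_l$ may change arbitrarily from sweep to sweep, within the following bounds, where $\varepsilon_n=4^{-10^4t_n}$. The components of $w$ in block $n$ and link $n$ have norm at most $\varepsilon_n$, and $|o_l|\le\varepsilon_n$ for the gates of block $n$. In the first sweep we allow $|o_l|\le\varepsilon_n+\beta_l\varepsilon_1$.

**Proposition 5.3** *Let $\eta>0$ and let $t_1$ be large enough. For every $n^*$ and all admissible errors there is $M\ge e^{t_{n^*}}$ such that:*

*(i) after $M$ model sweeps, $\|x+(q+q_{n^*})/\sqrt2\|\le\eta$;*

*(ii) at every step of these sweeps, $1/2\le-\langle q,x\rangle\le1.1$ and $|\langle q_n,x\rangle|\le0.1$ for $n<n^*$.*

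**Proof.** We divide time into *stages* $s=t_1,\dots,2t_{n^*}-1$. In stage $s$ the gates $s$ and $s+1$ are called *active*. *Phase $n$* consists of the stages with $t_n-2\le s\le t_{n+1}-3$. Its *window* $W$ consists of block $n-1$, link $n$ and block $n$, and the window gates are those of the two blocks. Objects that do not exist are ignored. Window gates that are not active are called *passive*.

Write $\beta=\beta_s$ and $N=N_n$. The notation $A\lesssim B$ means $A\le t_n^CB$, and $\asymp$ means equality up to absolute factors. For large $t_1$, any fixed positive power of $\beta$ or of $4^{-t_n/20}$ absorbs a factor $t_n^C$.

*Step 1: the reference motion.* The $E$-component of $x$ is $z=-\sum\mu_l\pi_l$. Put $b_l=-\langle\pi_l,z\rangle$ and

$$\Gamma_{lj}=\langle u_l,Z(I-Z)^{-1}u_j\rangle+\mathbf 1_{j\le l}\langle a_l,a_j\rangle .$$

Define $v$, supported on the active gates, by requiring that $\nu:=b+\Gamma v$ vanish on those gates. Set $\bar x=-(I-Z)^{-1}\sum v_ju_j$. All of these depend linearly on $z$. If we start from $\bar x+z$, apply $Z$, and subtract $v_ja_j$ at gate $j$, then gate $l$ has slack $\nu_l$ (for offset zero), and the components in the cells return to $\bar x$.

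Suppose that $0.9\le\|z\|\le1.1$. Then $X:=-\langle q,z\rangle\in[0.6,1.1]$. We have $b_l=\beta_lX$, except that the last gate has $\beta_lX\le b_l\le2\beta_lX$. For window gates, Lemmas 5.1 and 5.2 give the following.

* If $l\ne j$ share a cell with parameter $N'$, then $\Gamma_{lj}=\operatorname{sign}(l-j)\vartheta_{lj}N'+O(\log t_n)$, where $\vartheta_{lj}=\vartheta_{jl}\in[0.9,1.1]$ and $N'\asymp N$.
* If they share no cell, then $\Gamma_{lj}=O(\beta_l\beta_j)$.
* Also $\Gamma_{ll}=O(\log t_n)$.

Solving the two equations for $v$, we find that $v_{s+1}$ and $-v_s$ equal $b_s/\Gamma_{s+1,s}$ and $b_{s+1}/\Gamma_{s+1,s}$, up to factors $1+o(1)$. Thus

$$v_{s+1}\asymp-v_s\asymp\beta/N,\qquad|\langle b,v\rangle|=|\langle\Gamma v,v\rangle|\le C\beta^2N^{-2}\log t_n.\tag{5.2}$$

For $l<s$ we have $\nu_l\ge b_l-1.3b_s\ge b_l/2$. If $l>s+1$ shares a cell with $s+1$, then $\nu_l\asymp\beta$, because $v_{s+1}\ge(2-o(1))|v_s|$. Any other $l>s+1$ shares no cell with $s$ either. Hence passive gates satisfy

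$$\nu_l\asymp\max\{\beta_l,\beta\},\quad\text{except that }\nu_l\asymp\beta_l\text{ if }s=t_n-2\text{ and }l>t_n.\tag{5.3}$$

Every cell $\mathsf c$ of the window has $\omega_{\mathsf c}\ge c\beta^{1.1}$. Moreover, for all $z'\in E$,

$$|\nu_l(z')|\le C\nu_l(z)\|z'\|,\qquad\|\bar x_{\mathsf c}(z')\|\lesssim\beta\|z'\|/\sqrt{\omega_{\mathsf c}}.\tag{5.4}$$

Finally, $\bar x$ vanishes in cells without an active gate.

Stage $s$ lasts as long as $\mu_s+v_s\ge0$ at the start of a sweep. We measure the deviation from the reference motion by

$$R=\tfrac12\|\xi\|^2+\sum_{l\text{ passive}}\nu_l\mu_l,\qquad\xi=x_W-\bar x .$$

The following statements will be maintained by induction over the sweeps.

(a) $0.9\le\|z\|\le1.1$ and $R\le\beta^{0.43}$.

(b) The gates $l\le t_{n-1}$ have zero multipliers, and the gates $l\ge t_{n+1}$ have never moved. Each cell outside the window, other than link $n+1$, has $\|x_{\mathsf c}\|\le\beta_l^2$ for all its gates $l$.

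(c) The multiplier of gate $t_{n+1}-1$ has never exceeded $1/\beta_{t_n}$.

Link $n+1$ is driven only by gate $t_{n+1}-1$ and by the errors. Summation by parts, (5.1) and (c) therefore bound its component $x_{\mathsf c}$ by

$$\|x_{\mathsf c}\|\lesssim\sqrt{\omega_{\mathsf c}}/\beta_{t_n}=\beta_{t_{n+1}}^{1/2},\qquad\sqrt{\omega_{\mathsf c}}\,\|x_{\mathsf c}\|\lesssim\beta_{t_{n+1}}^{1.05}.\tag{5.5}$$

*Step 2: one sweep.* By (b), the gates preceding the window have positive slack and do not move. For a window gate, we absorb into $o_l$ the contribution of the components of $Zx+w$ in cells outside the window. This affects only the gates $t_{n-1}$ and $t_{n+1}-1$.

By (b), (5.3) and (5.5), for passive gates the ratio $(|o_l|+|\langle a_l,w_W\rangle|)/\nu_l$ is smaller than any fixed negative power of $t_n$. For active gates $|o_l|\le\beta^{20}$. Also $\|w_W\|\le\beta^{20}$.

A superscript $+$ denotes values after the sweep. Put $d=\mu^+-\mu-v$ and $\xi^l=Z\xi+w_W-\sum_{j\le l}d_ja_j$. The slack at gate $l$ is

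$$\sigma_l=\nu_l+o_l-\langle a_l,\xi^l\rangle .$$

By (2.2), $\sigma_ld_l=-\sigma_l(\mu_l+v_l)$. Summing the changes of $\frac12\|\xi^l\|^2$ over the window gives

$$\begin{aligned}\widetilde R&:=\tfrac12\|x_W^+-\bar x(z)\|^2+\langle\nu(z),\mu^+\rangle\\&\le\tfrac12\|Z\xi+w_W\|^2+\langle\nu,\mu\rangle-\sum_l\Big(\sigma_l(\mu_l+v_l)+o_ld_l+\tfrac12\|a_l\|^2d_l^2\Big).\end{aligned}\tag{5.6}$$

All the terms $\sigma_l(\mu_l+v_l)$ are nonnegative. Define

$$D=\sum_{\mathsf c\subset W}\omega_{\mathsf c}\|\xi_{\mathsf c}\|^2+\|d\|^2+\sum_{l\text{ passive}}\sigma_l\mu_l .$$

Since $|\langle a_l,\xi^l-w_W\rangle|\lesssim\sqrt D$, each passive gate satisfies

$$\sigma_l\ge\nu_l/2\qquad\text{or}\qquad\nu_l^2\lesssim D.\tag{5.7}$$

In the first case $\mu_l^+=0$ and $\nu_l|d_l|=\nu_l\mu_l\le2D$. In both cases, then, $\nu_l|d_l|\lesssim D$. This lets us absorb the passive terms $o_ld_l$ in (5.6). Using (5.1), we obtain

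$$\widetilde R\le R-t_n^{-C}D+\beta^{19}.\tag{5.8}$$

In particular $D\lesssim\beta^{0.43}$, so by (5.7)

$$\mu_l^+=0\quad\text{for every window gate with }\beta_l\ge\beta^{0.2}.\tag{5.9}$$

This includes gate $t_{n-1}$.

Next put $h=\sum\beta_l|\mu_l^+-\mu_l|$, the sum being over the window. By (5.2) and (5.3),

$$h\le C\beta^2/N+t_n^C(D+\beta\sqrt D)\lesssim D+\beta^2.\tag{5.10}$$

Provided that (c) persists, which is checked in Step 4, (b) and (5.5) show that the gates following the window have positive slack and do not move. The bounds in (b) then persist by (5.1), and $\|z^+-z\|\le2h$.

We now replace $z$ by $z^+$ in $\widetilde R$. Since $\sqrt{\omega_{\mathsf c}}\,\|x_{\mathsf c}^+-\bar x_{\mathsf c}(z)\|\lesssim\sqrt D+\beta^{20}$, (5.4) gives

$$R^+-\widetilde R\le C\widetilde Rh+t_n^C\big(\beta^{-0.1}(\sqrt D+\beta^{20})h+\beta^{0.9}h^2\big).$$

By (5.10), the second term is $\lesssim\beta^{0.1}D+\beta^{3.7}$. In the first term we use $\beta\sqrt D\le\beta^{2.1}+\beta^{-0.1}D$. Together with (5.8), this yields

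$$R^+\le(1+C\beta^2/N)R-t_n^{-C}D+\beta^{3.6}.\tag{5.11}$$

*Step 3: one stage.* Suppose that the stage starts with $R=R_0\le\beta^{0.44}$ and $\mu_s\asymp1/\beta$. Over any $O(N/\beta^2)$ initial sweeps of the stage, (5.11) and the Cauchy–Schwarz inequality give

$$R\le CR_1,\qquad\sum D\lesssim R_1,\qquad\sum\|d\|\lesssim\beta^{-1}\sqrt{R_1}\lesssim\beta^{-0.78},\tag{5.12}$$

where $R_1=R_0+\beta^{1.5}$. Since $-v_s\asymp\beta/N$, the stage therefore ends after $\asymp N/\beta^2$ sweeps. At its end $\mu_s\le\beta$.

In each sweep,

$$\tfrac12\|z^+\|^2-\tfrac12\|z\|^2=\langle b,v\rangle+\langle b,d\rangle+\tfrac12\|z^+-z\|^2,\qquad|\langle b,d\rangle|\lesssim D+\beta\|d\|.$$

By (5.2), (5.10) and (5.12), $\|z\|^2$ varies by at most $C\log t_n/N_n$ during the stage. Summing over all stages, we find

$$\big|\|z\|^2-1\big|\le C\sum_n(\log t_n)^{-2}\le C/\log t_1.\tag{5.13}$$

Thus (a) persists. At the end of the stage the passive gates carry $\sum\beta_l\mu_l\le CR$, so $\mu_{s+1}\asymp1/\beta_{s+1}$, as the next stage requires.

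If $s\ne t_n-2$, then (5.3) and (5.7) imply $\min\{\beta^2,\beta^{1.1}R\}\lesssim D$. By (5.11), while $R\ge\beta$ it falls by at least $t_n^{-C}\beta^{2.1}$ per sweep. Once $R$ is below $\beta$, it stays below $2\beta$. Since $\beta^{0.44-2.1}$ is much smaller than the length of the stage,

$$R\le2\beta\quad\text{at the end of every stage }s\ne t_n-2.\tag{5.14}$$

*Step 4: changing stages.* The very first stage has $R_0\lesssim\beta^2$. By (5.4), $\|\bar x\|^2\lesssim\beta^{0.9}$ if an active gate belongs to a link, and $\|\bar x\|^2\lesssim\beta^2$ otherwise.

At the end of phase $n$, (5.9) shows that all gates $l\le t_n$ have zero multipliers. By (5.14), the cells leaving the window have norm at most $2\sqrt\beta\le\beta_{t_n}^2$. The cells entering it contribute $\lesssim\beta$ to $R$, by (b) and (5.5), and the entering gates have zero multipliers. So (b) and (c) hold at the start of phase $n+1$.

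Consequently, (5.3) and (5.14) show that every stage other than $s=t_n-1$ starts with $R_0\lesssim\beta^{0.9}$. If $s\ge t_n+2$, then even $R_0\le C\beta$.

In stage $t_n-2$ the multipliers of the gates $l>t_n$ start at zero, and by (5.12) they remain $\lesssim\beta^{-0.55}$. Hence stage $t_n-1$ starts with $R_0\lesssim\beta^{0.45}$. In all cases $R_0\le\beta^{0.44}$.

It remains to verify (c). In the at most four stages $s\le t_n+1$ of the phase, the multiplier in question is $\lesssim\beta^{-0.78}$ by (5.12). In the later ones it is at most $CR/\beta\le C$. These bounds use only (5.11) up to the current sweep, in which $z$ is determined by the window gates before any later gate is visited. The induction is complete.

Let $M$ be the end of the last stage. Its length alone gives $M\ge e^{t_{n^*}}$. At that time $z=-X(q+q_{n^*})+O(\beta)$, and the components in the cells are small by (b), (5.4) and (5.14). Now (5.13) gives (i). Assertion (ii) follows from (5.13) and (5.10). ■

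## 6 Divergence of the algorithm

**Theorem 6.1** *Let $\mathcal H=C=\ell^2$, $\alpha_k\equiv0$, $\tau>0$ and $0<\delta<1/4$. There are a mapping $f$, a point $x^0$ and integers $m_k$ such that:*

*(i) $f(0)=0$ and $\tau f-\frac14I$ is $\delta$-Lipschitz, so that $f$ is strongly monotone, $SOL(C,f)=\{0\}$, and Conditions 3.1 and 3.2 hold;*

*(ii) $\{m_k\}$ satisfies $(\mathrm A_6)$;*

*(iii) the sequence $\{x^k\}$ of Algorithm 3.3 does not converge weakly.*

Put $r=29/32$. If $\tau f=\frac14I$, then the half-space (3.1) produced at $x$ is $H(x):=\{z\mid\langle x,z\rangle\le r\|x\|^2\}$, and $P_{H(x)}x=rx$. Nearby half-spaces can be prescribed.

**Lemma 6.2** *Let $\eta'>0$ be small enough in terms of $\delta$. Suppose that points $x^k\ne0$ and half-spaces $H_k$ satisfy*

$$\|P_{H_k}x^k-rx^k\|\le\eta'\|x^k\|,\qquad\|x^j-x^k\|\ge\tfrac1{30}\max\{\|x^j\|,\|x^k\|\}\quad(j\ne k).\tag{6.1}$$

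*Then there is $f$ as in Theorem 6.1(i) for which (3.1) produces $H_k$ at $x^k$, for every $k$.*

**Proof.** Set $G(0)=0$ and $G(x^k)=2(rx^k-P_{H_k}x^k)$. By (6.1), $G$ is $\chi$-Lipschitz with $\chi=120\eta'$. Extend it by Kirszbraun's theorem, and assume that $4\chi\le\min\{\delta,1/8\}$.

Consider the complete space of $4\chi$-Lipschitz mappings $\psi$ with $\psi(0)=0$, under the metric $\sup_{x\neq0}\|\psi_1(x)-\psi_2(x)\|/\|x\|$. The mapping $\frac34I-\psi$ is a bijection with a $2$-Lipschitz inverse. Hence

$$\psi\mapsto(G+\tfrac14\psi)\circ(\tfrac34I-\psi)^{-1}$$

maps this space into itself, with Lipschitz constant at most $8\chi+\frac12<1$.

Let $\psi$ be the fixed point and put $\tau f=\frac14I+\psi$. Then $\tau f(x-\tau f(x))=\frac3{16}x+G(x)$ for all $x$. Since $T_k=\mathcal H$, we get $z^k=2P_{H_k}x^k-x^k$, which is the reflection of $x^k$ in the boundary of $H_k$. ■

**Proof of Theorem 6.1.** Let $\mathcal H$ be the orthogonal sum of the spaces $\mathbb C^{2\ell}$ containing the cells and of the lines spanned by $q,q_1,q_2,\dots$ and by two further unit vectors $e,g$. Set $x^0=e$.

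We first list all the half-spaces, then choose the $m_k$, and define $f$ last. The constants are chosen in this order: small $\eta$; large $J$ and $J'$ and small $\kappa$; large $t_1$; small $\gamma$; small $h_1$. Implied constants in $O(\eta)$ are absolute.

*Step 1: the half-spaces.* Let $u$ be the unit vector along $\hat u_{t_1}$. Form the following list of *working normals*, each scaled to unit length:

1. $-g$;
2. the pairs for the hyperplanes of Lemma 5.2 in block 1;
3. the pairs $\pm(g-\gamma u)$ and $\pm g$;
4. the gates, in increasing order, with insertions. The pairs for link $n$ come just before gate $t_n-1$, and those for block $n\ge2$ just before gate $t_n$. The pair $\pm q_n$ comes just after gate $2t_n$.

For a working normal $a$, let $a'=a$ unless $a$ is a gate. For a gate, obtain $a'$ by deleting the components along $q,q_1,q_2,\dots$ and normalizing. Thus $\|a-a'\|=O(\beta_{t_1})$.

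Define $0=s_0<s_1<\cdots$ by $1+s_is_{i-1}=r(1+s_i^2)$. Then $s_{i-1}=rs_i-(1-r)/s_i$, so $s_i\to\infty$. Choose $J$ with $s_{J-1}\ge1/\eta$, and $J'$ with $r^{J'}\le\min\{4^{-20000},1/(8s_J)\}$.

The $j$-th working normal $a$ is given the scale $h=h_j=h_1r^{(J'+1)(j-1)}$ and the following *group* of rows:

$$\begin{array}{lll}\text{pointer:}&\langle e-s_Jha',z\rangle\le h,&\\ \text{working row:}&\langle a,z\rangle\le s_{J-1}h,&\\ \text{return rows:}&\langle e+s_ia+\sqrt h\,q,z\rangle\le(1+s_is_{i-1})h,&i=J-1,\dots,1,\\ \text{axis rows:}&\langle e,z\rangle\le r^ih,&i=1,\dots,J'.\end{array}\tag{6.2}$$

The sequence $H_0,H_1,\dots$ begins with the *source row*

$$\langle e-\kappa g+\gamma^2q,z\rangle\le r .$$

It continues with the axis rows $\langle e,z\rangle\le r^i$ for $2\le i\le i_0$, where $h_1=r^{i_0+1}$, and then with the groups. Finally, put

$$\lambda_0=\frac{1-r}{1+\kappa^2+\gamma^4},\qquad A=\frac{\beta_{t_1}\gamma\kappa\lambda_0}{(1+\gamma^2)\|\hat u_{t_1}\|},\qquad\tilde x_n=-\frac A{\sqrt2}(q+q_n).$$

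Right after the group of gate $2t_n$ we insert the row $H(\tilde x_n)$. The index $k$ of such a row is called *exceptional*, and all other indices are *ordinary*. Note that $\gamma^2/A\to0$ as $\gamma\to0$.

*Step 2: the exact projections.* Put $\hat x^k=\tilde x_n$ if $H_k=H(\tilde x_n)$. For ordinary $k$, let $\hat x^k$ be the projection of $e$ onto $H_0\cap\dots\cap H_{k-1}$. The source row gives the projection $re+O(\kappa)$, and the initial axis rows give $r^ie$.

We claim that the projections after the four kinds of rows in (6.2) are, respectively,

$$h(e+s_Ja),\qquad h(e+s_{J-1}a),\qquad h(e+s_{i-1}a),\qquad r^ihe.\tag{6.3}$$

The last is exact, and the others hold up to $\eta h$.

To verify this, make only the newest row tight if it is a pointer or an axis row. Otherwise make both the newest row and the pointer of its group tight. Divide the resulting linear equations by $h$, and let $h\to0$ and $a'\to a$. The limiting system is nonsingular, and its solution is given by (6.3). The pointer's multiplier tends to $1$. The second multiplier, divided by $h$, tends to $s_J-s_{J-1}$ or to $(s_J-s_{i-1})/s_i$, and is therefore positive.

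In the limit the other rows of the group hold strictly, because the $s_i$ increase. The axis rows preceding the group have offsets at least $h/r$, so they hold as well. Every other earlier row contains the ball of radius $2s_Jh$ about $0$. The optimality conditions are thus satisfied, which proves (6.3). The same ball argument shows that an inserted row $H(\tilde x_n)$ does not change the projection.

By (6.3) and the definition of the $s_i$,

$$\|P_{H_k}\hat x^k-r\hat x^k\|=O(\eta)\|\hat x^k\|\quad\text{for all }k.\tag{6.4}$$

For ordinary $j<k$ we have $\hat x^k\in H_j$, so $\|\hat x^j-\hat x^k\|\ge\|\hat x^j\|/12$. The points $\tilde x_n$ have norm $A$ and mutual distance $A$, and are orthogonal to $e$. An ordinary point either makes an angle of at most $\pi/4$ with $e$ or has norm at most $A/2$. In all cases,

$$\|\hat x^j-\hat x^k\|\ge\tfrac1{13}\max\{\|\hat x^j\|,\|\hat x^k\|\}\qquad(j\ne k).\tag{6.5}$$

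*Step 3: the exceptional inner loops.* Let $H_k=H(\tilde x_{n^*})$. We run Hildreth's method on $H_0,\dots,H_{k-1}$, at first omitting the return rows and the rows $H(\tilde x_n)$. All offsets are positive, so $\|x\|\le1$.

The multipliers of the source, pointer and axis rows sum to $1-\langle e,x\rangle\le2$. Hence the pointer of group $j$ contributes at most $2s_Jh_j$ to the component of $x$ orthogonal to $e$, in the direction $a'$.

The coordinate $\langle e,x\rangle$ decreases only in steps that leave one of these rows tight. So it is always at least $-s_Jh_1$, and at the end of a sweep it is at most $h_1$. The source row receives the multiplier $\lambda_0$ in the first sweep. By (2.1), it returns to zero in the second sweep and stays there.

Let $x'$ be $x$ with three parts removed: its $e$-component, the pointers' contributions, and the source's contribution along $q$. The working rows act on $x'$ by (2.1), with perturbed offsets.

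The groups that meet block $n$, link $n$ or $q_n$ number $O(t_n^2)$, and their indices are at least $t_n-t_1$. For small $h_1$, the sum of their perturbed offsets, in absolute value, is therefore negligible compared with $A\varepsilon_n$, uniformly in $n$. The source adds $\beta_l\gamma^2\lambda_0$ to the offset of gate $l$, in the first sweep only.

The pairs of a cell act as $\zeta P_V$, up to these errors. They precede the gates of that cell and commute with all other gates. The pair $\pm q_n$ resets the $q_n$-coordinate before gate $2t_n$ is visited again. It remains to examine the rows involving $g$.

* In the first sweep, the source supplies the displacement $\kappa\lambda_0g$, which the row $-g$ leaves alone. The pairs in item 3 of the list convert it into $(A/\beta_{t_1})\hat u_{t_1}$, up to an error that vanishes with $h_1$. A step on a row depends only on $x+\mu_la_l$. So the step on gate $t_1$ has the same outcome as it would have from the point $-Aq$ with multiplier $A/\beta_{t_1}$.
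* In the second sweep, the source supplies $-\kappa\lambda_0g$, and the row $-g$ absorbs it. From then on the $g$-coordinate reaching item 3 vanishes with $h_1$. Those pairs then disturb block 1 by at most $3\gamma^2\le A\varepsilon_1/2$ per sweep.

Thus the components of $x'/A$ in the cells and in $E$ follow the model of Section 5, with admissible errors. The remaining components of $x$ are negligible at the end of a sweep. Proposition 5.3 gives $M\ge e^{t_{n^*}}$ such that the point $x$ reached after $M$ sweeps satisfies

$$\|x-\tilde x_{n^*}\|\le2\eta A.\tag{6.6}$$

We now restore the omitted rows. At their turns in these $M$ sweeps we have $\langle q,x\rangle\le-\gamma^2/12$. This is due to the source in the first sweep, and to Proposition 5.3(ii) afterwards. At the turn of a return row, the preceding pointer and working row ensure that $\langle e,x\rangle\le(1+s_J)h$ and $\langle a,x\rangle\le s_{J-1}h$. Hence

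$$\langle e+s_ia+\sqrt h\,q,x\rangle\le(1+s_J+s_J^2)h-\sqrt h\,\gamma^2/12<0 .$$

For $n<n^*$, Proposition 5.3(ii) gives $-\langle q+q_n,x\rangle\le1.25A<\sqrt2\,rA$, so $x\in H(\tilde x_n)$. Every omitted row is therefore satisfied at its turn, and its multiplier stays zero. So (6.6) holds for the full system.

*Step 4: conclusion.* For exceptional $k$, take $m_{k-1}=M$ from Step 3. For ordinary $k\ge1$, take $m_{k-1}\ge e^k$ so large that the output of the inner loop is within $\eta\|\hat x^k\|$ of $\hat x^k$. Denote the outputs by $x^k$.

In both cases $\|x^k-\hat x^k\|\le2\eta\|\hat x^k\|$. Hence (6.4) and (6.5) imply (6.1) with $\eta'=O(\eta)$. Lemma 6.2 provides $f$, and by induction Algorithm 3.3 generates exactly these $x^k$ and $H_k$. This proves (i).

Block $n$ uses $O(\ell_nN_n)=O(t_n\log^6t_n)$ groups, and all groups have the same length. The exceptional index belonging to $n^*$ thus satisfies $t_{n^*}\le k\le Kt_{n^*}\log^6t_{n^*}$, with $K$ independent of $n^*$. Therefore

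$$\log m_{k-1}\ge t_{n^*}\ge k/(K\log^6k),$$

which proves (ii).

Finally, $x^k\to0$ along the ordinary indices, whereas $\langle q,x^k\rangle\le-A/2$ along the exceptional ones. This proves (iii). ■

**Remark 6.3** *For small $\delta$, the iteration (3.2) applied to this $f$ satisfies $\|x^{k+1}\|\le(r+O(\delta))\|x^k\|$. So one sweep per iteration gives linear convergence and exact projections give strong convergence, while the sequence $m_k$ constructed above gives no convergence at all.*

**Remark 6.4** *Theorems 4.1 and 6.1 concern lower bounds on $m_k$ as sufficient conditions, and they leave the range $1/2\le p<6$ open. The counterexample is infinite-dimensional, and most of its inner loops are much longer than $(\mathrm A_6)$ demands. We do not claim failure for a prescribed regular sequence such as $m_k=k+1$, or for inner loops that retain their multipliers between iterations.*
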